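\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cas}{\operatorname{cas}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step~#1 (#2):}}

\begin{document}
\title{$L^p$ sampling numbers for the Fourier-analytic\\ Barron space: beyond random points}
\author{Claude}
\date{Autonomous unpublished manuscript}
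\maketitle

\begin{abstract}
We study the recovery in $L^p$ of a $d$-variate Barron function of smoothness
$\sigma>0$ from $m$ point samples. For $2\le p<\infty$, Voigtlaender showed that the
optimal error $s_m$ has order $m^{-1/p-\sigma/d}$ up to a factor
$(\ln m)^{(4+8\sigma/d)/p}$. He asked whether independent uniform points are as good
as optimal ones. In this range of $p$ we prove
\[
 s_m\lesssim m^{-\frac1p-\frac\sigma d}
 \Big[\ln m\cdot\exp\Big(-c\,\frac{\sqrt{\ln\ln m}}{\ln\ln\ln m}\Big)\Big]^{1/p}.
\]
Independent uniform points lose the full factor $(\ln m)^{1/p}$, so they are not
optimal. We also show that $m^{1/p+\sigma/d}s_m\to\infty$, whereas the optimal error
of randomized algorithms has the exact order $m^{-1/\max\{p,2\}-\sigma/d}$ for all
$1\le p\le\infty$.
\end{abstract}

\section{Introduction}

Barron functions \cite{Barron} are defined by the finiteness of a weighted $L^1$ norm
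of the Fourier transform. They are the basic example of a class that neural networks
approximate at a dimension-free rate. Voigtlaender \cite[Theorem~1.4]{V} determined
the polynomial rate at which they can be recovered from $m$ point samples. For the
optimal $L^p$ error $s_m(p)$ with $2\le p<\infty$, his result reads
\begin{equation}\label{eq:old}
 m^{-\frac1p-\frac\sigma d}\lesssim s_m(p)
 \lesssim(\ln m)^{(4+8\sigma/d)/p}\,m^{-\frac1p-\frac\sigma d}.
\end{equation}
The upper bound comes from compressive sensing with randomly drawn points. Two
questions remain, of which the second is posed in \cite[Section~1.3.2]{V}:
\begin{equation}\tag{$\ast$}
 \parbox{0.8\linewidth}{How much of the logarithmic factor is needed? Are
 independent uniform points asymptotically as good as optimal points?}
\end{equation}
We show that independent points always lose a factor $(\ln m)^{1/p}$, and we
construct points that lose less.

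\subsection{Definition of the Barron space and of the sampling errors}

Let $\Omega=[-\frac12,\frac12]^d$ and $\sigma>0$.

\begin{definition}
For $f:\Omega\to\R$, let $\|f\|_{B^\sigma}$ be the infimum of
$\int_{\R^d}(1+|\xi|)^\sigma|F(\xi)|\,d\xi$ over all $F\in L^1(\R^d)$ with
$f(x)=\int F(\xi)e^{2\pi i\langle x,\xi\rangle}d\xi$ on $\Omega$. The \emph{Barron
space} $B^\sigma$ consists of the functions for which this norm is finite.
\end{definition}

\begin{definition}
The error of a finite set $X\subset\Omega$ and the $m$-th \emph{sampling number} are
\[
 e_p(X)=\inf_{T:\R^X\to L^p}\ \sup_{\|f\|_{B^\sigma}\le1}\|f-T(f|_X)\|_{L^p(\Omega)},
 \qquad s_m(p)=\inf_{|X|\le m}e_p(X).
\]
A \emph{randomized algorithm} draws the pair $(X,T)$ at random, with $\EE|X|\le m$;
see \cite[Definition~3.1]{V}. We write $s_m^{\rm MC}(p)$ for the infimum of
$\sup_{\|f\|_{B^\sigma}\le1}\EE\|f-T(f|_X)\|_{L^p}$ over all such algorithms.
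\end{definition}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $d\in\N$ and $\sigma>0$. There are constants $c_0,c,C>0$, depending only on $d$
and $\sigma$, such that the following holds for $m\ge100$.
\begin{enumerate}
\item[(a)] For $2\le p\le\infty$,
\[
 s_m(p)\le C\,L(m)^{1/p}\,m^{-\frac1p-\frac\sigma d},\qquad
 L(m):=\ln m\cdot\exp\Big(-c_0\frac{\sqrt{\ln\ln m}}{\ln\ln\ln m}\Big).
\]
\item[(b)] Let $X$ consist of $m$ independent uniform points of $\Omega$. With
probability at least $1-Cm^{-1/2}\ln m$,
\[
 e_p(X)\ge c\,(\ln m)^{1/p}\,m^{-\frac1p-\frac\sigma d}
 \qquad\text{for all }2\le p\le\infty .
\]
\item[(c)] For $2\le p<\infty$, we have $m^{\frac1p+\frac\sigma d}s_m(p)\to\infty$
as $m\to\infty$.
\item[(d)] For $1\le p\le\infty$, we have
$s_m^{\rm MC}(p)\le C\,m^{-\frac1{\max\{p,2\}}-\frac\sigma d}$, and this order is
exact.
\end{enumerate}
\end{theorem}

\begin{remark*}
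1) Part (a) is the principal result. It lowers the exponent of the logarithm in
\eqref{eq:old} to $1/p$ and saves a further factor that exceeds every power of
$\ln\ln m$. With (b), it answers the second question in $(\ast)$ in the negative, for
all $d$, $\sigma$ and $2\le p<\infty$.

2) In this range there are three different orders. Randomized algorithms beat optimal
points, and optimal points beat independent points, each by an unbounded factor. Note
that in (b) one draw of $X$ has to serve all $f$, while in (d) the function is fixed
before the points are drawn.

3) We do not determine the exact order of $s_m(p)$: a gap remains between (a) and
(c). For $p<2$ the $L^2$ bound in (a) applies and improves the one in \cite{V}, but
we do not claim that it is optimal. Our points are not explicit, and we do not track
the dependence on $d$.
\end{remark*}

\begin{proof}
The upper bounds are proved in Section~\ref{sec:transfer}, and parts (b) and (c) in
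Section~\ref{sec:lower}. The lower bound in (d) is \cite[Theorem~3.2]{V}.
\end{proof}

\subsection{Discussion of related work}

\subsubsection{Results related to sampling numbers}

The method of \cite{V} has been developed for weighted Wiener spaces and other classes
in \cite{JUV,Krieg23,MSU}; see \cite{KU} for a survey. For the underlying restricted
isometry estimates, see \cite{BIK1} and its references. The second question in $(\ast)$
is motivated by the optimality of random points for certain Sobolev embeddings
\cite{KS}.

The finite-dimensional core of our problem is to select a proportion of $n$ bounded
orthonormal functions on whose span the $L^2$ and $L^1$ norms are nearly equivalent.
For a small proportion, Talagrand \cite{Tal} obtained the constant
$\sqrt{\ln n\ln\ln n}$. For every fixed proportion, Gu\'edon, Mendelson, Pajor and
Tomczak-Jaegermann \cite{GMPT} obtained $\sqrt{\ln n}\,(\ln\ln n)^{5/2}$, which
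Burstein, Iosevich and Krause \cite{BIK2} recently improved to
$\sqrt{\ln n\ln\ln n}$. This is the closest earlier result; its analogue in our
setting would be the factor $(\ln m\ln\ln m)^{1/p}$. These proofs use independent
sampling, which by part (b) cannot go below $(\ln m)^{1/p}$. For the Walsh system,
no selection goes below $\sqrt{\ln n}$, by an example of Bourgain reported in
\cite{GMPT}. A proof of (a) therefore has to use the arithmetic of the trigonometric
system.

Our Lemma~\ref{lem:descent} is a form of the $p$-norm algorithm of online learning
\cite{Gentile}. Running one descent through all levels of accuracy, and counting its
histories, is the method of \cite{BIK1,BIK2}. For (d) we correct residuals with
geometrically growing sample sizes, as Krieg \cite{Krieg17} does for linear methods.

\subsubsection{Results related to arithmetic progressions}

Our structured points use squared norms as in Behrend \cite{Behrend}, iterated over
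polynomials of increasing degree as in Rankin \cite{Rankin}. Dilations that remove
short periods appear in Fox and Hunter \cite{FH}. The work \cite{OAI} on van der
Waerden numbers combines such dilations with squared norms, random colourings of
boxes, and pattern counts by hyperplane arrangements. We use all of these ideas.
Extracting additive structure from the span of a random subset is in the spirit of
\cite{BK,Bloom}, and Step~7 in the proof of Proposition~\ref{prop:det} is a
rectification argument of the kind found in \cite{GR}. We also use Raghavan's bounds
\cite{Rag} in Freiman's theorem.

\subsection{Proof techniques and structure of the paper}

Section~\ref{sec:upper} contains the upper bounds. We work on a fine periodic grid and
sample on $X\cup Y$, where $X$ is random and $Y$ meets every arithmetic progression of
length $K\approx\exp(21\sqrt{\ln\ln m})$ in a coarser grid in a well-distributed set.
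Suppose that $f$ vanishes on $X\cup Y$ and has large $L^2$ norm. For a suitable level
set $S=\{|f|>\eps\}$ we show the following.
\begin{itemize}
\item Since $f$ vanishes on $X$, no set of moderate size that has a short description
covers a noticeable part of $S$.
\item This forces additive structure on the spectrum of $S$. Otherwise a nonlinear
estimator, built from a few random elements of $S$, would give such a description.
\item By Freiman's theorem, $S$ is then fairly dense in many progressions of length
$K$.
\item Since $f$ vanishes on $Y$, a crude approximation of $f$ already locates these
progressions. This is a short description, and we have a contradiction.
\end{itemize}
Section~\ref{sec:lower} obtains the lower bounds by placing bump functions along a
progression of cells that contain no sample. The constructions of $X$ and $Y$ are
postponed to Appendix~\ref{sec:app}.

\subsection{Notation}

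The constants $c,C>0$ depend only on $d$ and $\sigma$ and may change from line to
line. We write $[k]=\{1,\dots,k\}$, and $|v|_q$ for the $q$-norm of a sequence. We put
$e_\xi(x)=e^{2\pi i\langle\xi,x\rangle}$ and
$\cas_\xi=\operatorname{Re}e_\xi+\operatorname{Im}e_\xi$. The additive energy $E(A)$
is the number of solutions of $a_1+a_2=a_3+a_4$ in $A$.

\section{Upper bounds}\label{sec:upper}

\subsection{Preparations}

Let $c_0>0$ be a small constant, fixed in the proof of Proposition~\ref{prop:det}.
The constants in that proof do not depend on $c_0$. We assume that $m$ is large in
terms of $d,\sigma,c_0$, and put
\begin{gather*}
 \ell=\ln m,\qquad\lambda=\ln\ell,\qquad M=m/\ell,\qquad
 \alpha=\tfrac12\min\{\sigma,1\},\qquad j_0=\lceil\log_2m\rceil,\\
 Q=e^{c_0\sqrt\lambda/\ln\lambda},\qquad
 J=\lfloor\alpha\sqrt\lambda/(4d)\rfloor,\qquad
 b=\lceil e^{\sqrt\lambda}\rceil,\qquad K=b^{21}.
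\end{gather*}
Thus $L(m)=\ell/Q$. We use without comment that $2^J\le K$ and that, for every fixed
$a>0$,
\[
 \lambda^a=o(Q),\qquad Q^a=o(2^J),\qquad K^a=o(\ell).
\]

Write $G_k=(k^{-1}\Z/\Z)^d$. Fix a prime $n$ with $m\sqrt b\le n^d\le2^dm\sqrt b$,
and let $G=G_N\supset G_n$, where $N=n\,m^{\lceil(1+\sigma/d)/\alpha\rceil}$. Then
$|G|\le m^C$. Functions on $G$ are real unless stated otherwise. Their $L^p$ norms
and Fourier coefficients refer to the uniform probability measure $\mu$. For
$\xi\in\widehat G=(\Z/N\Z)^d$, let $|\xi|$ be the least norm of a representative, and
let $\langle\xi\rangle=1+m^{-1/d}|\xi|$. We have
\begin{equation}\label{eq:cas}
 \cas_\xi\cas_{\xi'}=\operatorname{Re}e_{\xi-\xi'}+\operatorname{Im}e_{\xi+\xi'},
\end{equation}
so the functions $\cas_\xi$ form a real orthonormal basis of $L^2(\mu)$.

Choose $C_1=C_1(d)$ with $\sum_\xi\langle\xi\rangle^{-d-1}\le C_1m$. For $a\ge0$ and
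integers $r\ge4$, define
\begin{gather*}
 \|f\|_{A^a}=\sum_\xi\langle\xi\rangle^a|\widehat f(\xi)|,\qquad
 \|f\|_{a,r}=\Big|\Big(\langle\xi\rangle^a
   \big(C_1m\langle\xi\rangle^{d+1}\big)^{1/r}\widehat f(\xi)\Big)_\xi\Big|_{r/(r-1)},\\
 \|f\|_*^2=\|f\|_{\alpha,\lceil\lambda\rceil}^2+M\|f\|_2^2 .
\end{gather*}
Two applications of H\"older's inequality give
\begin{equation}\label{eq:holder}
 \|f\|_\infty\le\|f\|_{A^a}\le\|f\|_{a,r}
 \le C\,\|f\|_{A^{a'}}^{1-2/r}\big(m\|f\|_2^2\big)^{1/r},
 \qquad a'=\frac{ar+d+1}{r-2}.
\end{equation}

\begin{lemma}\label{lem:descent}
Let $\|\cdot\|$ be $\|\cdot\|_{a,r}$, or let it be $\|\cdot\|_*$ and
$r=\lceil\lambda\rceil$. To each linear functional $z$ on $\R^G$ one can assign a
function $F[z]$, with $F[0]=0$, and numbers $\cB(f,z)$, $f\in\R^G$, with the following
properties.
\begin{enumerate}
\item[(i)] We have $\cB(f,0)=\frac r2\|f\|^2$ and $\cB(f,z)\ge\frac12\|f-F[z]\|^2$. If
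$\tau$ is a functional of norm at most one and $y\in\R$, then
\[
 \cB(f,z+y\tau)\le\cB(f,z)-y\,\tau(f-F[z])+y^2/2 .
\]
\item[(ii)] Let $\eps>0$, and let $\cT'$ be a set of functionals of norm at most one.
Given $f$ and $z$, one can add to $z$ some number $k\ge0$ of terms $\pm\eps\tau$ with
$\tau\in\cT'$, so that the result $z'$ satisfies
\[
 \sup_{\tau\in\cT'}|\tau(f-F[z'])|\le\eps,\qquad k\eps^2\le2\Delta,\qquad
 \|F[z']-F[z]\|^2\le6\Delta,
\]
where $\Delta=\cB(f,z)-\cB(f,z')$. In particular, $k\le r\|f\|^2/\eps^2$ if $z=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1<q\le2$ one has
$|\frac{x+y}2|_q^2+(q-1)|\frac{x-y}2|_q^2\le\frac12(|x|_q^2+|y|_q^2)$; see \cite{BCL}.
Hence $\mathcal R=\frac r2\|\cdot\|^2$ is $1$-strongly convex with respect to
$\|\cdot\|$, and its convex conjugate $\mathcal R^*$ is $1$-smooth with respect to the
dual norm. Let $F[z]=\nabla\mathcal R^*(z)$, which is the minimizer of
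$\mathcal R-z$, and let $\cB(f,z)=\mathcal R(f)+\mathcal R^*(z)-z(f)$. The two
inequalities in (i) express strong convexity and smoothness.

For (ii), add $\pm\eps\tau$ to the current functional $z'$ as long as
$\pm\tau(f-F[z'])>\eps$ for some $\tau\in\cT'$. Each step lowers $\cB\ge0$ by at least
$\eps^2/2$, which proves the first two estimates. Since $\cB(F[z'],z')=0$, the
definition of $\cB$ gives
\[
 \cB(F[z'],z)=\Delta-(z'-z)(f-F[z'])\le\Delta+k\eps^2\le3\Delta .
\]
Now (i) gives the third estimate.
\end{proof}

\subsection{The sampling points}

For $h\in G_n\setminus\{0\}$, let $\cM_hf(x)=\frac1K\sum_{t=1}^K|f(x+th)|$. The
following lemma is proved in Appendix~\ref{app:Y}.

\begin{lemma}\label{lem:Y}
There is a set $Y\subset G_n$ with $|Y|\le m$ such that
$\cM_hf(x)\le4^{-J}\|f\|_{A^\alpha}$ for all $f$ vanishing on $Y$, all $x\in G$ and
all $h\in G_n\setminus\{0\}$.
\end{lemma}

For such $x,h$ and $\mathbf w\in\{\pm1\}^K$, the functional
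$f\mapsto4^JK^{-1}\sum_t\mathbf w_tf(x+th)$ thus has norm at most one on the subspace
$\{f:f|_Y=0\}$ of $(\R^G,\|\cdot\|_{A^\alpha})$. Fix an extension
$\tau_{x,h,\mathbf w}$ to $\R^G$ of norm at most one. Let $\cT$ consist of these
extensions and of all point evaluations. Then $|\cT|\le m^C$. Put
\[
 \widetilde\cM_hF(x)=4^{-J}\max_{\mathbf w}\tau_{x,h,\mathbf w}(F).
\]
If $f$ vanishes on $Y$, then $\widetilde\cM_hf=\cM_hf$, and so for every $F$,
\begin{equation}\label{eq:Mtilde}
 \|\widetilde\cM_hF-\cM_hf\|_\infty\le4^{-J}\max_{\tau\in\cT}|\tau(f-F)|.
\end{equation}

We next say what a short description is. Let
$\Lambda=\{\xi:\langle\xi\rangle^\alpha\le\ell\}$. Since
$|\Lambda|\le Cm\ell^{d/\alpha}$, we can fix $\nu\in\N$ with $\nu\le C\lambda$ and
$4^{-\nu}|\Lambda|\le M$. Let $\psi_\theta(y)=y\sin^{2\nu}(\theta y)$.

\begin{definition}\label{def:F}
For $k\ge0$, the family $\cF_k$ consists of the following functions.
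\begin{enumerate}
\item[(i)] All $F[z]$, formed with $\|\cdot\|_*$ or with $\|\cdot\|_{0,r}$ for some
$4\le r\le\ell$, where $z$ is a sum of at most $k$ terms $\pm2^{-j}\tau$ with
$\tau\in\cT$ and $0\le j\le j_0+3$.
\item[(ii)] All translates of the functions $\widetilde\cM_hF$, with $F$ as in (i).
\item[(iii)] All $\Psi=\sum_{\xi\in\Lambda}\Psi_\xi\cas_\xi$ with
\begin{equation}\label{eq:Psi}
 \Psi_\xi=\Big[\prod_{i=1}^{k'}\Big(1+\frac{w_i\cas_\xi(y_i)}{\kappa}\,
 \frac{d}{dy}\Big)\psi_\theta\Big](0),
\end{equation}
where $0\le k'\le k$, $y_i\in G$, $w_i=\pm1$, $\kappa\in[m]$ and
$\theta\in[0,m]\cap m^{-1}\Z$.
\end{enumerate}
The family $\cW_k$ consists of the sets $\{|\Phi|>y\}$ with $\Phi\in\cF_k$ and $y>0$.
\end{definition}

These families increase with $k$. We have $\cF_0=\{0\}$, $\cW_0=\{\emptyset\}$, and
$|\cF_k|,|\cW_k|\le m^{Ck}$. The next lemma is proved in Appendix~\ref{app:X}. Its
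point is that the correction $g$ is charged a logarithm of the size of $W$, which can
be far smaller than $\ell$.

\begin{lemma}\label{lem:X}
There is a set $X\subset G$ with $|X|\le m$ and the following property. Let
$k,u\in\N$, $F\in\cF_k$, $W\in\cW_k$, and $\eps=2^{-j}$ with $j\in[j_0]$. If $f$
vanishes on $X$, and if there is a function $g$ with $\|f-F-g\|_\infty\le\eps/8$ and
$64\lceil\lambda\rceil\|g\|_*^2\le u\eps^2$, then
\begin{equation}\label{eq:X}
 m\,\mu\big(W\cap\{|f|>\eps\}\big)\le C_2\Big(k\ell+u\ln\big(2+m\mu(W)/u\big)\Big),
\end{equation}
where $C_2=C_2(d,\sigma)$.
\end{lemma}

\subsection{The deterministic $L^2$ estimate}

We need two results from additive combinatorics: the Balog--Szemer\'edi--Gowers
theorem \cite[Section~2.5]{TV}, and \cite[Theorem~1.4]{Rag}. A \emph{convex coset
progression} of dimension $k$ in an abelian group is a set
$H+\phi(\Z^k\cap\mathcal K)$, where $H$ is a subgroup, $\phi$ is a homomorphism, and
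$\mathcal K=-\mathcal K$ is a convex body in $\R^k$.

\begin{theorem}\label{thm:cited}
Let $A$ be a finite nonempty subset of an abelian group, and let $U\ge3$. The following
holds with an absolute constant $C$.
\begin{enumerate}
\item[(i)] If $E(A)\ge|A|^3/U$, then some $A'\subset A$ has $|A'|\ge U^{-C}|A|$ and
$|A'+A'|\le U^C|A'|$.
\item[(ii)] If $|A+A|\le U|A|$ and $R=C\ln U\ln\ln U$, then $A$ is covered by at most
$e^R$ translates of a convex coset progression of dimension at most $R$ and size at
most $e^R|A|$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:det}
If $c_0=c_0(d,\sigma)$ is small enough, then every $f:G\to\R$ vanishing on $X\cup Y$
satisfies $\|f\|_2^2\le\frac{L(m)}m\|f\|_{A^\sigma}^2$.
\end{proposition}

\begin{proof}
Otherwise we find, by scaling, a function $f$ vanishing on $X\cup Y$ with
$\|f\|_{A^\sigma}\le1$ and $\|f\|_2^2=1/(QM)$. Since $\alpha<\sigma$ and
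$m\|f\|_2^2\le\ell=e^\lambda$, inequality \eqref{eq:holder} gives $\|f\|_*\le C$.

\step{1}{Choosing a level set}
Starting from $z=0$, apply Lemma~\ref{lem:descent}(ii) with $\|\cdot\|_*$ and $\cT$
successively for the accuracies $2^{-j}$, $j=1,\dots,j_0+3$. Let $F_j$ be the function
obtained in round $j$, and let $k_j$ be the total number of terms added in rounds
$1,\dots,j$. For $j\le0$, put $F_j=0$ and $k_j=0$. For all $j\le j_0+3$ we have
$F_j\in\cF_{k_j}$, $\|F_j\|_*^2\le C\lambda$, and
\begin{equation}\label{eq:tests}
 \max_{\tau\in\cT}|\tau(f-F_j)|\le2^{-j}.
\end{equation}
The decrements $\Delta$ of all rounds add up to at most $\cB(f,0)\le C\lambda$. Hence
\[
 \sum_j4^{-j}k_j\le\frac43\sum_j4^{-j}(k_j-k_{j-1})\le C\lambda,\qquad
 \sum_j\|F_j-F_{j-1}\|_*^2\le C\lambda .
\]
As $(J+3)^2\le C\lambda$, it follows that
\[
 \sum_{j=1}^{j_0}\Big(\frac1\ell+4^{J-j}k_{j-J}+\|F_{j+3}-F_{j-J}\|_*^2\Big)
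 \le C\lambda^2 .
\]
On the other hand, $f^2\le4^{-j_0}+4\sum_{j=1}^{j_0}4^{-j}\one_{\{|f|>2^{-j}\}}$, so
\[
 \sum_{j=1}^{j_0}4^{-j}M\mu\{|f|>2^{-j}\}\ge\frac1{5Q}.
\]
Fix $j\in[j_0]$ for which the term of the former sum is at most $Q^2$ times the term of
the latter. Put
\begin{gather*}
 \eps=2^{-j},\qquad S=\{|f|>\eps\},\qquad s=\mu(S),\qquad D=Ms,\\
 F=F_{j-J},\qquad k_F=k_{j-J},\qquad g=F_{j+3}-F .
\end{gather*}
Then $\|f-F-g\|_\infty\le\eps/8$ and
\begin{equation}\label{eq:level}
 k_F\le Q^24^{-J}D,\qquad\|g\|_*\le Q\eps\sqrt D,\qquad\|g\|_2\le Q\eps\sqrt s .
\end{equation}
Also $1/\ell\le Q^2\eps^2Ms$. Therefore $s>0$ and
\begin{equation}\label{eq:L2}
 \|f\|_2^2+\|F\|_2^2\le C\lambda/M\le\ell^2\eps^2s .
\end{equation}
We write $\mu_S$ for the uniform probability measure on $S$ and $\EE_S$ for its mean.

\step{2}{Short descriptions cover little of $S$}
We claim that
\begin{equation}\label{eq:S1}
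 \mu_S(W)\le Ck/D+2^{-J}\qquad\text{if }W\in\cW_k\text{ and }
 \mu(W)\le e^{\sqrt\ell}s .
\end{equation}
This is trivial for $k=0$. For $k\ge1$, apply Lemma~\ref{lem:X} with $k+k_F$ in place
of $k$ and with $u=\lceil Q^3D\rceil$. Since $ms=\ell D$, we have
$m\mu(W)/u\le\ell e^{\sqrt\ell}$, and so
\[
 \ell D\,\mu_S(W)\le C_2\big((k+k_F)\ell+2\sqrt\ell\,(1+Q^3D)\big).
\]
Together with \eqref{eq:level} this proves \eqref{eq:S1}.

We deduce that for $4\le r\le\ell$ and every function $\Phi$,
\begin{equation}\label{eq:S2}
 \mu_S\{|\Phi|>3\}\le Cr\|\Phi\|_{0,r}^2/D+2^{-J}
 \qquad\text{if }\|\Phi\|_2^2\le e^{\sqrt\ell}s .
\end{equation}
Indeed, Lemma~\ref{lem:descent}(ii), applied with point evaluations, gives
$\Phi'\in\cF_k$ with $k\le r\|\Phi\|_{0,r}^2$ and $\|\Phi-\Phi'\|_\infty\le1$. The set
$\{|\Phi'|>2\}$ lies between $\{|\Phi|>3\}$ and $\{|\Phi|>1\}$, so \eqref{eq:S1}
applies to it.

\step{3}{The very large Fourier coefficients of $S$}
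Put $\gamma(\zeta)=|\widehat{\one_S}(\zeta)|/s\le1$ and
$\varpi(\zeta)=s\gamma(\zeta)^2$. By Parseval's identity, $\varpi$ is a probability
measure on $\widehat G$. Let
\[
 Z_\eta=\{\zeta\in\Lambda+\Lambda:\gamma(\zeta)\ge\eta\},\qquad\omega=\varpi(Z_\eta).
\]
We claim that if $\eta\sqrt D\ge1$ and $\omega\ge e^{-\sqrt\ell/2}$, then
\begin{equation}\label{eq:spec}
 \max\{\omega,\eta\}\le\frac{C\ln(\ell/\omega)}{\eta\sqrt D}+4\cdot2^{-J}.
\end{equation}
The real function
$\Phi=\frac6\omega\sum_{\zeta\in Z_\eta}\widehat{\one_S}(\zeta)e_\zeta$ satisfies
\[
 \EE_S\Phi=6,\qquad\|\Phi\|_2^2=36s/\omega,\qquad\|\Phi\|_{A^0}\le6/\eta .
\]
Thus $\EE_S[\Phi\one_{\{\Phi>3\}}]\ge3$. The Cauchy--Schwarz inequality and the bound
on $\|\Phi\|_\infty$ now give $\mu_S\{\Phi>3\}\ge\max\{\omega/4,\eta/2\}$. Take
$r=\lceil\ln(\ell/\omega)\rceil\in[\lambda,\ell]$. Then
$\langle\zeta\rangle^{(d+1)/(r-2)}\le C$ on $\Lambda+\Lambda$, so \eqref{eq:holder}
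yields
\[
 \|\Phi\|_{0,r}^2\le C\eta^{-2+4/r}(\ell D/\omega)^{2/r}
 \le CD(\eta^2D)^{-1+2/r}\le CD/(\eta\sqrt D).
\]
Hence \eqref{eq:spec} follows from \eqref{eq:S2}. With $V=Q^{12}$ we obtain
\begin{equation}\label{eq:spec2}
 \varpi\big(Z_{Q^{86}/\sqrt D}\big)\le Q^{-84},\qquad\text{and}\qquad
 \varpi(Z_{1/V})\le e^{-3V}\ \text{ if }D>Q^{74}.
\end{equation}
For if one of these failed, \eqref{eq:spec} would give
$Q^{-84}\le C\lambda Q^{-86}+4\cdot2^{-J}$ or $Q^{-12}\le CQ^{-13}+4\cdot2^{-J}$,
respectively.

\step{4}{A signed copy of $S$ has many large coefficients}
Write $g=g_0+g_1$, where $g_0$ has its spectrum in $\Lambda$ and $g_1$ has its spectrum
outside $\Lambda$. Then $\|g_1\|_{0,\lceil\lambda\rceil}\le\|g\|_*/\ell$. By
\eqref{eq:level} and \eqref{eq:S2}, applied to $24g_1/\eps$, we have
$\mu_S\{|g_1|>\eps/8\}\le\frac14$. By \eqref{eq:level}, \eqref{eq:L2} and
\eqref{eq:S1}, also $\mu_S\{|F|>\eps/8\}\le\frac14$. So $|g_0|\ge\eps/2$ on at least
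half of $S$.

Let $w:S\to\{\pm1\}$ be the sign of $g_0$, and put $\Gamma_\xi=\EE_S[w\cas_\xi]$. Then
$|\Gamma_\xi|\le\sqrt2$ and $\sum_\xi\Gamma_\xi^2=1/s$. Let $\rho=Q^{-2}D^{-1/2}$.
Expanding $g_0$ in the basis $(\cas_\xi)$ gives
\[
 \frac\eps4\le\EE_S[wg_0]\le\sqrt2\,\rho\,\|g\|_{A^0}
 +\|g\|_2\Big(\sum_{\xi\in\Lambda,\ |\Gamma_\xi|\ge\rho}\Gamma_\xi^2\Big)^{1/2}.
\]
By \eqref{eq:level}, the first term is at most $\sqrt2\,\eps/Q$, and we conclude that
\begin{equation}\label{eq:mass}
 \sum_{\xi\in\Lambda,\ |\Gamma_\xi|\ge\rho}\Gamma_\xi^2\ge\frac1{64Q^2s}.
\end{equation}
Let $v^0_\xi=|\Gamma_\xi|\one_{\{|\Gamma_\xi|\ge\rho/(2\pi)\}}+4^{-\nu}\rho$ for
$\xi\in\Lambda$, and $v_\xi^0=0$ otherwise. Put $v_\xi=v^0_\xi+v^0_{-\xi}$. Since
$4^{-\nu}|\Lambda|\le M$ and $\rho^2M=Q^{-4}/s$,
\begin{equation}\label{eq:v}
 |v|_2\le4/\sqrt s,\qquad|v|_1\le CQ^2\sqrt{M/s},\qquad|v*v|_\infty\le16/s .
\end{equation}

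\step{5}{A nonlinear estimator}
We show that
\begin{equation}\label{eq:Sigma}
 \Sigma:=\sum_\zeta\varpi(\zeta)\,(v*v)(\zeta)\ge Q^{-83}/s .
\end{equation}
For $\xi,\xi'\in\Lambda$, let $T_{\xi\xi'}=\EE_S[\cas_\xi\cas_{\xi'}]$. By
\eqref{eq:cas}, $|T_{\xi\xi'}|\le\gamma(\xi-\xi')+\gamma(\xi+\xi')$. As $v$ is even,
every increasing function $\chi\ge0$ therefore satisfies
\begin{equation}\label{eq:gram}
 \sum_{\xi,\xi'}v_\xi v_{\xi'}\,\chi(|T_{\xi\xi'}|)
 \le2\sum_\zeta(v*v)(\zeta)\,\chi(2\gamma(\zeta)).
\end{equation}

\emph{Case 1: $D\le Q^{74}$.} The matrix $(T_{\xi\xi'}-\Gamma_\xi\Gamma_{\xi'})$ is
the covariance matrix of $(w\cas_\xi)$ under $\mu_S$. So the largest eigenvalue of
$(\sqrt{v_\xi v_{\xi'}}\,T_{\xi\xi'})$ is at least $\sum v_\xi\Gamma_\xi^2$. By
\eqref{eq:gram} with $\chi(y)=y^2$ and by \eqref{eq:mass},
\[
 \frac{8\Sigma}s\ge\sum_{\xi,\xi'}v_\xi v_{\xi'}T_{\xi\xi'}^2
 \ge\Big(\sum_\xi v_\xi\Gamma_\xi^2\Big)^2\ge\frac c{Q^8Ds^2}.
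\]
This gives \eqref{eq:Sigma}.

\emph{Case 2: $D>Q^{74}$.} If $|y|\ge\rho$, the mean of $\sin^{2\nu}(\theta y)$ over
$\theta\in[0,\pi/\rho]$ is at least $\frac12\binom{2\nu}\nu4^{-\nu}\ge\frac1{4\nu}$.
By \eqref{eq:mass} there is thus $\theta\in[0,\pi/\rho]\cap m^{-1}\Z$ for which
$\psi=\psi_\theta$ satisfies
\begin{equation}\label{eq:signal}
 \sum_{\xi\in\Lambda}\Gamma_\xi\,\psi(\Gamma_\xi)\ge\frac1{Q^3s}.
\end{equation}
Here we used that rounding $\theta$ changes the sum by at most $3\nu/(ms)$. Note that
$\pi/\rho\le m$.

Let $\kappa=\lceil D/Q^7\rceil$. Define a random function $\Psi$ by \eqref{eq:Psi},
where $k'$ is Poisson distributed with mean $\kappa$, the $y_i$ are independent with
law $\mu_S$, and $w_i=w(y_i)$. Then
\begin{equation}\label{eq:moments}
 \EE\Psi_\xi=\psi(\Gamma_\xi),\qquad
 \EE[\Psi_\xi\Psi_{\xi'}]=\sum_{i\ge0}\frac{T_{\xi\xi'}^{\,i}}{i!\,\kappa^i}\,
 \psi^{(i)}(\Gamma_\xi)\,\psi^{(i)}(\Gamma_{\xi'}).
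\end{equation}
To see this, use $\EE\prod_i(1+\phi(y_i))=\exp(\kappa\EE_S\phi)$ for
$\phi:S\to\mathbb C$. If $\psi$ is replaced by $e^{ay}$ in $\Psi_\xi$ and by $e^{a'y}$
in $\Psi_{\xi'}$, the two expectations are $e^{a\Gamma_\xi}$ and
$\exp(a\Gamma_\xi+a'\Gamma_{\xi'}+aa'T_{\xi\xi'}/\kappa)$, in agreement with
\eqref{eq:moments}. Now differentiate in $a,a'\in\mathbb C$, and note that $\psi$ is a
finite linear combination of functions $ye^{ay}$.

Let $U=2\pi\nu/\rho$. For $i\ge1$, Leibniz' rule gives
\[
 |\psi^{(i)}(y)|\le U^i\,(|y|+i/U)\,|\sin\theta y|^{\max\{2\nu-i,0\}} .
\]
If $|y|\ge\rho/(2\pi)$, this is at most $(2U)^i|y|$. Otherwise
$|\sin\theta y|\le\frac12$, and it is at most $(4U)^i4^{-\nu}\rho$. Hence
$|\psi^{(i)}(\Gamma_\xi)|\le(4U)^iv_\xi$ for $i\ge1$ and $\xi\in\Lambda$. Moreover,
$16U^2/\kappa\le V$.

We first bound $\EE\,\EE_S\Psi^2=\sum T_{\xi\xi'}\EE[\Psi_\xi\Psi_{\xi'}]$ from above.
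The term $i=0$ of \eqref{eq:moments} contributes
$\EE_S(\EE\Psi)^2\le\|\EE\Psi\|_2^2/s\le s^{-2}$. To the other terms we apply
\eqref{eq:gram} with $\chi(y)=y(e^{Vy}-1)\le Vy^2e^{Vy}$. This gives
\begin{equation}\label{eq:up}
 \EE\,\EE_S\Psi^2\le\frac1{s^2}
 +\frac{8V}s\sum_\zeta\varpi(\zeta)(v*v)(\zeta)\,e^{2V\gamma(\zeta)}
 \le\frac2{s^2}+\frac{8e^2V}s\,\Sigma ,
\end{equation}
where the part $\zeta\in Z_{1/V}$ was estimated by \eqref{eq:spec2} and \eqref{eq:v}.

For a lower bound, consider $W=\{|\Psi|>1/(2Q^3s)\}\in\cW_{k'}$. Since
$T_{\xi\xi}\le2$, \eqref{eq:moments} gives $\EE\|\Psi\|_2^2\le Ce^{2V}/s$. So
$\mu(W)>e^{\sqrt\ell}s$ has probability at most $CQ^6e^{2V-\sqrt\ell}\le2^{-J}$, and
\eqref{eq:S1} yields
\[
 \EE\mu_S(W)\le C\kappa/D+2^{1-J}\le CQ^{-7}.
\]
By \eqref{eq:signal}, \eqref{eq:moments} and the Cauchy--Schwarz inequality,
\[
 \frac1{Q^3s}\le\EE\,\EE_S[w\Psi]
 \le\frac1{2Q^3s}+\big(CQ^{-7}\,\EE\,\EE_S\Psi^2\big)^{1/2}.
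\]
Thus $\EE\,\EE_S\Psi^2\ge cQ/s^2$. Comparison with \eqref{eq:up} gives
$\Sigma\ge1/(Vs)$, which proves \eqref{eq:Sigma}.

\step{6}{Additive structure in the spectrum}
Let $A=\{\zeta:Q^{-88}\le M\varpi(\zeta)\le Q^{172}\}$, so that $|A|\le Q^{88}M$. By
\eqref{eq:spec2} and \eqref{eq:v}, the frequencies with $M\varpi>Q^{172}$ contribute at
most $16Q^{-84}/s$ to $\Sigma$. Those with $M\varpi<Q^{-88}$ contribute at most
$Q^{-88}|v|_1^2/M\le CQ^{-84}/s$. Write $\check v=\sum v_\xi e_\xi$. By
\eqref{eq:Sigma}, Parseval's identity and H\"older's inequality,
\[
 \frac{M}{2Q^{255}s}\le\sum_{\zeta\in A}(v*v)(\zeta)
 \le E(A)^{1/4}\|\check v\|_{8/3}^2\le E(A)^{1/4}|v|_1^{1/2}|v|_2^{3/2}.
\]
The last two factors have product at most $CQM^{1/4}/s$. Hence
$|A|^3\ge E(A)\ge Q^{-C}M^3$.

Now apply both parts of Theorem~\ref{thm:cited}, and note that
$\ln Q\ln\ln Q\le c_0\sqrt\lambda$. We obtain $R\le Cc_0\sqrt\lambda$, a frequency
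$\zeta_0$, and a convex coset progression
$P=H+\phi(\Z^k\cap\mathcal K)\subset\widehat G$ with
\begin{equation}\label{eq:P}
 k\le R,\qquad|P|\le e^RM,\qquad\delta:=\varpi(\zeta_0+P)\ge e^{-R}.
\end{equation}
Since $\ln K\le22\sqrt\lambda$, we can fix $c_0$ so small that
\begin{equation}\label{eq:c0}
 e^RK^{4R}\le\ell/2\qquad\text{and}\qquad e^{-R}\ge2^{-J/2}.
\end{equation}

\step{7}{Finding a common difference}
Let $P_i$ be the image of $H+\phi(\Z^k\cap i\mathcal K)$ in
$\widehat{G_n}=(\Z/n\Z)^d$. The body $i\mathcal K$ is covered by $(4i+1)^k$ translates
of $\mathcal K/2$, so $P_i$ is covered by as many translates of $P_1$. For
$i\le K^3+1$ we therefore have $|P_i|\le K^{4R}|P_1|\le m/2\le n^d/2$. Since
$(1+\frac1{32K^2})^{K^3}>\ell$, some $i\in[K^3]$ satisfies
$|P_{i+1}|\le(1+\frac1{32K^2})|P_i|$.

The weights $q(h)=|\sum_{\xi\in P_i}e_\xi(h)|^2/(n^d|P_i|)$ form a probability measure
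on $G_n$ with $q(0)\le\frac12$. For $\zeta\in P$, both $P_i$ and $P_i+\zeta$ lie in
$P_{i+1}$. By Parseval's identity,
\[
 \sum_{h\in G_n}q(h)\,|1-e_\zeta(h)|^2=\frac{|P_i\triangle(P_i+\zeta)|}{|P_i|}
 \le\frac1{16K^2}.
\]
Hence there is $h\in G_n\setminus\{0\}$ with
$\sum_{\zeta\in P}\varpi(\zeta_0+\zeta)|1-e_\zeta(h)|^2\le\delta/(8K^2)$. The
$\zeta\in P$ with $|1-e_\zeta(h)|\le1/(2K)$ then carry at least half of the mass
$\delta$, and they satisfy $|\frac1K\sum_{t=1}^Ke_\zeta(th)|\ge\frac12$. Consequently,
\begin{equation}\label{eq:dense}
 \|\cM_h\one_S\|_2^2\ge\Big\|\frac1K\sum_{t=1}^K\overline{e_{\zeta_0}(th)}\,
 \one_S(\cdot+th)\Big\|_2^2\ge\frac{s\delta}8 .
\end{equation}

\step{8}{Completing the proof}
The function $\cM_h\one_S$ has values in $[0,1]$ and mean $s$. By \eqref{eq:dense}, its
integral over $W_0=\{\cM_h\one_S\ge\delta/16\}$ is at least $s\delta/16$. Thus
$\mu_S(W_0+th)\ge\delta/16$ for some $t\in[K]$. On $W_0$ we have
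$\cM_hf\ge\eps\delta/16>3\cdot2^{-J}\eps$.

Now we use that $f$ vanishes on $Y$. By \eqref{eq:Mtilde} and \eqref{eq:tests},
$\|\widetilde\cM_hF-\cM_hf\|_\infty\le2^{-J}\eps$. Therefore
\[
 W_0\subset W:=\{|\widetilde\cM_hF|>2^{1-J}\eps\}\subset\{\cM_hf>2^{-J}\eps\}.
\]
By \eqref{eq:L2}, $\mu(W)\le4^J\|f\|_2^2/\eps^2\le e^{\sqrt\ell}s$. Since
$W+th\in\cW_{k_F}$, \eqref{eq:S1} and \eqref{eq:level} give
\[
 \delta/16\le\mu_S(W+th)\le CQ^24^{-J}+2^{-J}\le2^{1-J}.
\]
This contradicts \eqref{eq:P} and \eqref{eq:c0}.
\end{proof}

\begin{remark*}
Sanders \cite[Theorem~1.4]{San} proved Theorem~\ref{thm:cited}(ii) with
$R=O((\ln U)^{3+o(1)})$. With this older bound the proof works unchanged for
$Q=\exp(\lambda^{1/7})$, which still shows that independent points are not optimal.
\end{remark*}

\subsection{The randomized $L^2$ estimate}

\begin{proposition}\label{prop:MC}
There is an algorithm that evaluates $f$ at no more than $3m$ independent uniform
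points of $G$ and returns $\widetilde f$ with $\EE\|f-\widetilde f\|_2^2\le C/m$
whenever $\|f\|_{A^\sigma}\le1$.
\end{proposition}

\begin{proof}
Fix $r=r(d,\sigma)\ge4$ with $(d+1)/(r-2)\le\sigma$, and use
Lemma~\ref{lem:descent}(i) with $\|\cdot\|_{0,r}$. Let $\|g\|_{A^\sigma}\le2$, and let
$\tau_1,\dots,\tau_k$ be the evaluations at independent uniform points. Put $z_1=0$
and $z_{t+1}=z_t+y_t\tau_t$, where $y_t=\tau_t(g-F[z_t])$. Step $t$ lowers $\cB$ by at
least $y_t^2/2$, and $\EE y_t^2=\EE\|g-F[z_t]\|_2^2$. By convexity and
\eqref{eq:holder}, the function $\widetilde g=\frac1k\sum_{t=1}^kF[z_t]$ satisfies
\[
 \EE\|g-\widetilde g\|_2^2\le\frac rk\|g\|_{0,r}^2
 \le\frac Ck\big(1+m\|g\|_2^2\big)^{1/2}.
\]

Start with $f_{j_0}=0$. For $i=j_0-1,\dots,0$, apply this procedure to $g=f-f_{i+1}$
with $k=\lceil2^{-i}m\rceil$ new points. Let $f_i$ be the point of the unit ball of
$A^\sigma$ that is nearest in $L^2$ to $f_{i+1}+\widetilde g$. This projection does not
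increase the distance to $f$. By Jensen's inequality, the numbers
$a_i=1+m\EE\|f-f_i\|_2^2$ satisfy $a_i\le C_32^i\sqrt{a_{i+1}}$ with some
$C_3=C_3(d,\sigma)\ge1$. As $a_{j_0}\le1+m$, downward induction gives
$a_i\le4C_3^24^i$. We return $f_0$, having used at most $2m+j_0$ points.
\end{proof}

\subsection{Upper bounds for $L^p$ sampling numbers}\label{sec:transfer}

We now prove the upper bounds in Theorem~\ref{thm:main}(a) and (d), following the
localization scheme of \cite{V}. Let $\beta=\frac12+\frac\sigma d$. Put
$\eps_m=\sqrt{L(m)}\,m^{-\beta}$ in the deterministic case and $\eps_m=m^{-\beta}$ in
the randomized case. In the latter case, $L^2$ errors are root mean square errors. Let
$\|f\|_{B^\sigma}\le1$. Since $\|f\|_\infty\le1$ and $L$ is eventually increasing, we
may assume that $m$ is large, and we may use $Cm$ samples.

\step{1}{Recovery on $\Omega_0=[-\frac14,\frac14]^d$}
Fix a smooth real cutoff $\varphi$ that is supported in the interior of $\Omega$ and
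equals $1$ on $\Omega_0$. By \cite[proof of Lemma~2.2, Step~2]{V}, the periodic
extension of $\varphi f$ lies in the set $\mathcal U$ of real periodic functions with
$\sum_{\xi\in\Z^d}(1+|\xi|)^\sigma|\widehat g(\xi)|\le C_4$, where $C_4=C_4(d,\sigma)$.

Let $n_0=\lfloor m^{1/d}\rfloor$, and suppose that $g\in2\,\mathcal U$ vanishes on
$G_{n_0}$. Then the Fourier coefficients of $g$ sum to zero over each residue class
modulo $n_0$. Each class contains at most one $\xi$ with $|\xi|<n_0/2$. Therefore
\[
 \|g|_G\|_{A^\sigma}\le\sum_{\xi\in\Z^d}\langle\xi\rangle^\sigma|\widehat g(\xi)|
 \le C\sum_{|\xi|\ge n_0/2}\langle\xi\rangle^\sigma|\widehat g(\xi)|
 \le Cm^{-\sigma/d}.
\]
Also $|g(x)-g(y)|\le C|x-y|^\alpha$, so $g$ differs from the piecewise constant
extension of $g|_G$ by at most $Cm^{-1-\sigma/d}$.

In the deterministic case, return any $g_0\in\mathcal U$ that agrees with $\varphi f$
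on $G_{n_0}\cup X\cup Y$, and apply Proposition~\ref{prop:det} to $g=\varphi f-g_0$. In
the randomized case, choose $g_0\in\mathcal U$ that agrees with $\varphi f$ on
$G_{n_0}$, approximate $\varphi f-g_0$ on $G$ by Proposition~\ref{prop:MC} after
scaling, and add the piecewise constant extension of the result to $g_0$. In both
cases we use at most $4m$ samples, and the error in $L^2(\Omega_0)$ is at most
$C\eps_m$, for all $m\ge m_0(d,\sigma)$.

\step{2}{Recovery on $\Omega$}
By \cite[Lemma~2.3 and Step~1 in the proof of Theorem~2.4]{V}, the cube $\Omega$ is
partitioned, up to a null set, into rectangles $\Theta(\Omega_0)$, with $2^d$ of them
for each $\mathbf n\in\N_0^d$. Here $\Theta$ is an affine map with Jacobian of modulus
$2^{-d-|\mathbf n|_1}$, with $\Theta(\Omega)\subset\Omega$ and
$\|f\circ\Theta\|_{B^\sigma}\le1$. Apply Step~1 to $f\circ\Theta$ with
$m_{\mathbf n}=\lfloor m2^{-|\mathbf n|_1/(4\beta)}\rfloor$ in place of $m$. If
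$m_{\mathbf n}<m_0$, return zero instead. Either way the error on $\Omega_0$ is at most
$C2^{|\mathbf n|_1/4}\eps_m$. Altogether we use at most $Cm$ samples, and the squared
error in $L^2(\Omega)$ is at most
\[
 C\eps_m^2\sum_{\mathbf n\in\N_0^d}2^{-|\mathbf n|_1/2}\le C\eps_m^2 .
\]
This settles the case $p\le2$.

\step{3}{The case $p>2$}
By \cite[Proposition~2.7]{V}, $m$ further samples give a function $f_\infty$ with
$\|f-f_\infty\|_{L^\infty}\le\eta:=Cm^{-\sigma/d}$. Project the output of Step~2
pointwise onto $[f_\infty-\eta,f_\infty+\eta]$, as in \cite[Lemma~2.8]{V}. The
pointwise error does not increase, and it is now at most $2\eta$. The (expected) $L^p$
error is thus at most $C\eps_m^{2/p}\eta^{1-2/p}$, which is the asserted bound.
\hfill$\square$

\section{Lower bounds}\label{sec:lower}

\subsection{Preparations}

In this section $N=\lceil(2m)^{1/d}\rceil$. Divide $\Omega$ into $N^d$ open cells of
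side $1/N$, indexed by $\{0,\dots,N-1\}^d$.

\begin{lemma}\label{lem:AP}
Let $k\in\N$ and $h\in\Z^d\setminus\{0\}$. If there are cells with indices $a+th$,
$|t|<k$, none of which meets $X$, then
$e_p(X)\ge c\,k^{1/p}m^{-1/p-\sigma/d}$ for all $1\le p\le\infty$.
\end{lemma}

\begin{proof}
Fix a nonzero real function $\varphi\in C_c^\infty((0,1)^d)$, and let $\varphi_j$ be
its rescaled copy in cell $j$. The computation in \cite[proof of Lemma~3.3]{V} shows
that for all real coefficients $\theta_j$,
\[
 \Big\|\sum_j\theta_j\varphi_j\Big\|_{B^\sigma}
 \le CN^\sigma\Big\|\sum_j\theta_je_j\Big\|_{L^1([0,1]^d)} .
\]
Take $f=\sum_{|t|<k}(1-|t|/k)\varphi_{a+th}$. The Fej\'er kernel has $L^1$ norm one,
so $\|f\|_{B^\sigma}\le CN^\sigma$. At least $k$ of the coefficients are at least
$\frac12$, so $\|f\|_{L^p}\ge c(k/N^d)^{1/p}$. Since $f$ and $-f$ have the same
samples, $e_p(X)\ge\|f\|_{L^p}/\|f\|_{B^\sigma}$.
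\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}

For (b) we may assume that $m$ is large. Let $k=\lfloor\frac12\ln m\rfloor$. There are
at least $cm/\ln m$ disjoint blocks of $2k$ consecutive cells in the first coordinate
direction. A block has volume $y\le\ln m/(2m)$, so it is empty with probability
$(1-y)^m\ge cm^{-1/2}$. Two given blocks are both empty with probability
$(1-2y)^m\le(1-y)^{2m}$. The number of empty blocks thus has mean at least
$c\sqrt m/\ln m$ and variance at most its mean. By Chebyshev's inequality, some block
is empty with probability at least $1-Cm^{-1/2}\ln m$. Now apply Lemma~\ref{lem:AP}.

For (c), fix $k$ and let $|X|\le m$. At least half of the cells are empty, so some row
of $N$ cells contains at least $N/2$ empty ones. By Szemer\'edi's theorem \cite{Sz},
every subset of $[N]$ of size at least $N/2$ contains a progression of length $2k-1$,
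once $N\ge N_0(k)$. Lemma~\ref{lem:AP} gives
$\liminf_m m^{1/p+\sigma/d}s_m(p)\ge ck^{1/p}$, and $k$ was arbitrary.
\hfill$\square$

\appendix
\section{Postponed technical proofs}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:Y}}\label{app:Y}

Recall that $b$ is large and $K=b^{21}$. Call $I\subset[K]$ \emph{balanced} if there
are real weights $\omega_t$, vanishing outside $I$, with
\begin{equation}\label{eq:bal}
 \sup_{\theta\in\R}\Big|\frac1K\sum_{t=1}^K(1-\omega_t)e^{2\pi it\theta}\Big|
 \le\frac1b .
\end{equation}
The set $[K]$ is balanced, and so is every superset of a balanced set.

We consider groups $\mathcal A=\prod_i\mathbb F_{p_i}$ with at most $b$ factors and
primes $p_i>K$. Let $P(\mathcal A)=\max_ip_i$. A \emph{$j$-sequence} is a nonconstant
map $z:[K]\to\mathcal A$ whose coordinates are polynomials of degree at most $j$. A set
$Y\subset\mathcal A$ is \emph{$j$-good} if $z^{-1}(Y)$ is balanced for every
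$j$-sequence $z$. Translates of $j$-good sets are $j$-good. Put $B_0=2^{b^3}$ and
$B_1=2^{b^{13}}$.

\begin{lemma}\label{lem:step}
Let $1\le j\le b$ and $P=P(\mathcal A)$.
\begin{enumerate}
\item[(i)] If $P\le B_1$, then $\mathcal A$ has a $j$-good set of density at most
$2/b$.
\item[(ii)] Let $\mathcal A'$ be another such group, with distinct primes and
$|\mathcal A'|\ge bP^2$. If $\mathcal A'$ has a $2j$-good set $Y'$ of density
$\delta'$, then $\mathcal A$ has a $j$-good set of density at most $\delta'+9/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step~1 (Sequences with many colours):}
For $B\in\{B_0,B_1\}$, colour $x\in\mathcal A$ by
$\chi_B(x)=(\lfloor Bx_i/p_i\rfloor)_i$, where $0\le x_i<p_i$. For a $j$-sequence $z$
we have $z_i(t)/p_i\equiv a_i(t)\pmod1$, where $a_i$ is a real polynomial of degree at
most $j$ with coefficients in $[0,1)$. The $i$-th coordinate of $\chi_B\circ z$ is
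determined by which of the inequalities $a_i(t)\ge y/B$ hold, for $t\in[K]$ and
$y\in[BK^{b+1}]$. These are $BK^{b+2}$ half-spaces in a coefficient space of dimension
at most $b+1$. By the usual bound for hyperplane arrangements, the number of patterns
$\chi_B\circ z$ is at most
\[
 (BK^{b+2}+1)^{b(b+1)}\le\exp(b^2\log_2B).
\]

Let $(B,E)$ be $(B_0,b^{10})$ or $(B_1,b^{20})$. Select each colour of $\chi_B$
independently with probability $1/b$. Fix a pattern in which no colour occurs more than
$K/E$ times. Let $\omega_t=b$ if the colour at $t$ is selected, and $\omega_t=0$
otherwise. For fixed $\theta$, the average in \eqref{eq:bal} is a sum of independent
centred variables, one for each colour, whose squared ranges add up to at most $b^2/E$.
By Hoeffding's inequality, its modulus exceeds $1/(2b)$ with probability at most
$4\exp(-cE/b^4)$. The average is $2\pi bK$-Lipschitz in $\theta$, so it suffices to
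check $K^2$ values of $\theta$.

In both cases $E/b^4=b^3\log_2B$. A union bound therefore shows that \eqref{eq:bal}
holds for all these patterns with probability above $\frac12$. With probability at least
$\frac12$, the points with a selected colour have density at most $2/b$. We obtain sets
$Y_0,Y_1$ of density at most $2/b$ such that
\begin{itemize}
\item $z^{-1}(Y_0)$ is balanced unless $\chi_{B_0}\circ z$ takes some value more than
$b^{11}$ times;
\item $z^{-1}(Y_1)$ is balanced unless $\chi_{B_1}\circ z$ takes some value more than
$b$ times.
\end{itemize}
If $P\le B_1$, then $\chi_{B_1}$ is injective. As $p_i>K$, a $j$-sequence takes no value
more than $j$ times. This proves (i).

\step{2}{The remaining sequences}
Suppose that both exceptions occur for $z$, and let $H=b^{12}$. We claim that for each
$i$ there are $c_i\in[0,1)$ and a real polynomial $r_i$ of degree at most $j$ with
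\begin{equation}\label{eq:lift}
 H!\,a_i(t)\equiv c_i+r_i(t)\pmod1,\qquad|r_i(t)|\le b^{-2}\qquad(t\in[K]).
\end{equation}
Take $j+1$ points of $[K]$ with the same $\chi_{B_1}$-colour. At each of them, $a_i$ is
the sum of a fixed constant $c'$, an integer, and a number in $[0,1/B_1)$.
Interpolating the last two summands separately, we get $a_i=c'+R+r$ with polynomials
$R,r$ of degree at most $j$. By Lagrange's formula, $|r|\le K^{b+1}/B_1$ on $[K]$, and
$qR\in\Z[t]$ for some positive integer $q\le K^{b^2}$.

If $t,t'$ have the same $\chi_{B_0}$-colour, then $R(t)-R(t')\in q^{-1}\Z$ lies within
$1/B_0+2K^{b+1}/B_1<1/q$ of an integer, so it is an integer. Split $[K]$ into $b^9$
intervals of length $H$. One of them contains points $t_0<\dots<t_j$ with the same
$\chi_{B_0}$-colour. Each Lagrange denominator $\prod_{l'\ne l}|t_l-t_{l'}|$ divides
$(t_l-t_0)!\,(t_j-t_l)!$, and hence divides $H!$. Thus $H!\,(R-R(t_0))\in\Z[t]$. Since
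$H!\,K^{b+1}/B_1\le b^{-2}$, \eqref{eq:lift} holds with $r_i=H!\,r$.

\step{3}{Passing to a squared norm}
For $x\in\mathcal A$, let $v_i(x)\in\{0,\dots,p_i-1\}$ be the residue of $H!\,x_i$.
As $p_i>H$, the map $x_i\mapsto v_i(x)$ is a bijection. Let $Y_2$ be the set of $x$ for
which some $v_i(x)/p_i$ lies within $2b^{-2}$ of an integer. Its density is at most
$5/b$.

If some $c_i$ lies within $b^{-2}$ of an integer, then $z^{-1}(Y_2)=[K]$. Otherwise
\eqref{eq:lift} gives $v_i(z(t))=p_i(c_i+r_i(t))$ for all $i$ and $t\in[K]$, and not
all $r_i$ are constant. Put $\Phi(x)=\sum_iv_i(x)^2\in[0,bP^2)$. Then $\Phi\circ z$
agrees on $[K]$ with a nonconstant real polynomial of degree at most $2j<K$. It takes
integer values on $[K]$, so the denominators of its coefficients divide $(2j)!$. The
reduction map $\iota:\Z\to\mathcal A'$ is injective on $[0,bP^2)$. Hence
$\iota\circ\Phi\circ z$ is a $2j$-sequence in $\mathcal A'$.

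By averaging, there is $y\in\mathcal A'$ for which $Y_3=(\iota\circ\Phi)^{-1}(Y'+y)$
has density at most $\delta'$. The set $Y_0\cup Y_1\cup Y_2\cup Y_3$ is $j$-good, which
proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Y}]
Let $\mathcal A_0=\mathbb F_n^d\cong G_n$. Given $\mathcal A_i$, put
$P_i=P(\mathcal A_i)$ and $x=K(bP_i^2)^{1/b}$. Form $\mathcal A_{i+1}$ with one prime
from each interval $(2^{l-1}x,2^lx]$, $l\in[b]$. Then $|\mathcal A_{i+1}|\ge bP_i^2$
and $\ln P_{i+1}\le\frac2b\ln P_i+b$. Hence
\[
 \ln P_i\le(2/b)^i\ln n+2b .
\]
For $i_0=\lfloor\log_2b\rfloor$ we have $(2/b)^{i_0}\le e^{-(\ln b)^2}\le1/\ell$. As
$\ln n\le2\ell$, this gives $P_{i_0}\le B_1$. By Lemma~\ref{lem:step} and downward
induction, $\mathcal A_i$ has a $2^i$-good set of density at most $9(i_0-i+1)/b$. So
$G_n$ has a $1$-good set $Y$ with $|Y|\le9(i_0+1)n^d/b\le m$.

Let $f$ vanish on $Y$, and let $x,h\in G_n$ with $h\ne0$. Take the weights $\omega_t$
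for the balanced set $\{t:x+th\in Y\}$. Expanding $f^2$ in characters, we get
\[
 (\cM_hf(x))^2\le\frac1K\sum_tf(x+th)^2=\frac1K\sum_t(1-\omega_t)f(x+th)^2
 \le\frac{\|f\|_{A^0}^2}b .
\]
A general $x\in G$ lies within $\sqrt d/n$ of $G_n$, and
$|f(x)-f(x')|\le C(m^{1/d}|x-x'|)^\alpha\|f\|_{A^\alpha}$. Since
$m^{1/d}/n\le b^{-1/(2d)}$, we conclude that
$\cM_hf(x)\le Cb^{-\alpha/(2d)}\|f\|_{A^\alpha}\le4^{-J}\|f\|_{A^\alpha}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:X}}\label{app:X}

\begin{proof}
We use the double sampling argument of Vapnik and Chervonenkis. Let $x_i,x_i'$,
$i\in[m]$, be independent with law $\mu$, and let $X=\{x_1,\dots,x_m\}$. Fix
$k,u,F,W,\eps$, and let $B$ be the right-hand side of \eqref{eq:X}. Let $\mathcal E$ be
the event that some pair $f,g$ satisfies the hypotheses but violates \eqref{eq:X}. On
$\mathcal E$, choose such a pair depending only on $X$. By Chebyshev's inequality, with
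conditional probability at least $\frac12$, at least $B/2$ of the $x_i'$ lie in
$W\cap\{|f|>\eps\}$.

Let $Z=W\cap\{x_i,x_i':i\in[m]\}$. Since $\EE e^{|Z|}\le e^{4m\mu(W)}$, we have
$|Z|\le4m\mu(W)+B$ except with probability $e^{-B}$. Apply
Lemma~\ref{lem:descent}(ii) to $g$, with the norm $\|\cdot\|_*$, the accuracy $\eps/8$,
and the evaluations at points of $Z$. After at most $u$ steps it gives a function $g'$
with $|g-g'|\le\eps/8$ on $Z$. This $g'$ is determined by a multiset of at most $u$
signed points of $Z$. Hence the set
\[
 Z'=\{x\in Z:|F(x)+g'(x)|>\eps/2\}
\]
belongs to a family of at most $\binom{2|Z|+u}u$ sets that depends only on $Z$. Since
$|f-F-g'|\le\eps/4$ on $Z$, the set $Z'$ contains no $x_i$, but it contains every $x_i'$
in $W\cap\{|f|>\eps\}$.

Condition on the unordered pairs $\{x_i,x_i'\}$, which determine $Z$. A fixed set
contains no $x_i$ and at least $B/2$ of the $x_i'$ with probability at most $2^{-B/2}$.
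Therefore
\[
 \mathbb P(\mathcal E)\le2e^{-B}
 +2\cdot2^{-B/2}\Big(e\Big(1+\frac{8m\mu(W)+2B}u\Big)\Big)^u\le e^{-B/4},
\]
because the $u$-th power is at most $e^{B/20}$ when $C_2$ is large. For given $k$ and
$u$ there are at most $m^{Ck}$ choices of $(F,W,\eps)$, and $B\ge C_2(k\ell+u\ln2)$.
For large $C_2$, the failure probabilities of all choices of $k,u,F,W,\eps$ thus add up
to less than one.
\end{proof}

\end{document}
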